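\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rd}{\operatorname{rd}}

\title{Two Sub-Episodes but Not Three: the Limits of Decomposition in Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-reinforcement learning (meta-RL) scales poorly to high-dimensional task distributions. A natural remedy is to decompose each task into a sequence of $n$ independent sub-tasks, which makes the exact world model small and local. We determine when near-Bayes-optimal control is also tractable and local, given a bounded number of states between consecutive sub-tasks. The answer depends sharply on the number of sub-episodes. With two, we give a quasi-polynomial-time approximation scheme, although there are exponentially many tasks. Its policy acts in each sub-task on the history of that sub-task and $\mathrm{polylog}(n)$ further bits. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary. With three or more sub-episodes both conclusions fail, even when every sub-task has constant size. The Bayes-optimal return becomes PSPACE-hard to approximate within a factor $n^{\Omega(1)}$, and, unconditionally, a good policy may have to pass $n^{\Omega(1)}$ bits between sub-tasks.
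\end{abstract}

\section{Introduction}

A meta-reinforcement learning (meta-RL) agent plays a few episodes in an unknown task drawn from a task distribution. Its ideal behavior is the Bayes-optimal policy, which weighs present reward against information for later episodes \cite{duff,varibad}. An obstacle to using this approach widely is that realistic task distributions have many degrees of freedom.

Rimon et al.\ \cite{mamba} proposed a way around this obstacle. In a \emph{decomposable task distribution} (DTD), a task is a sequence of independently drawn sub-tasks, such as rooms that must be crossed in order. Building on \cite{kde}, they gave a bound on the number of training tasks that is exponential only in the dimension of one sub-task. They also hypothesized that an agent in such a domain should concentrate on its current sub-task. This motivated MAMBA, an agent whose world model is trained by local, one-step reconstruction.

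Their guarantee is for the exact Bayes-optimal policy of the estimated distribution. It leaves open whether that policy can be approximated efficiently, and whether a good policy can concentrate on the current sub-task. For prediction the answer is clear, because the posterior is a product over sub-tasks. For control it is not. The worth of exploring one room depends on whether the agent will reach and leave it next time, and hence on what it knows about the other rooms. Dynamic programming over beliefs takes time exponential in the number of sub-tasks.

In this work we answer both questions for every fixed number $K$ of sub-episodes (Table~\ref{tab}). The main contributions are the following:
\begin{enumerate}
\item For $K=2$ we give BOA (\textbf{B}ayes-\textbf{O}ptimal \textbf{A}ggregation), a quasi-polynomial-time approximation scheme whose policy is local up to polylogarithmically many bits. It needs no mixing, discounting, observability or separation assumption.
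\item For every $K\ge3$ we prove that planning is PSPACE-hard to approximate within a polynomial factor, and that local policies can lose all but a vanishing fraction of the return. Both results hold with constantly many states and actions, and with a perfect world model.
\item We show that the quasi-polynomial time of BOA, and its need for few states between sub-tasks, are unavoidable under standard complexity assumptions.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Sub-episodes & Planning & Bits passed between adjacent sub-tasks\\ \hline
$K=1$ & polynomial time (standard) & $0$\\
$K=2$ & time $2^{\mathrm{polylog}(n)}$; not polynomial under ETH & $\mathrm{polylog}(n)$ suffice\\
$K\ge3$ & PSPACE-hard & $n^{\Omega(1)}$ are necessary
\end{tabular}
\caption{Near-Bayes-optimal control of $n$ independent sub-tasks in the worst case, at constant accuracy and with a sufficiently large constant number of states.}
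\label{tab}
\end{table}

\section{Background}

This section defines the planning problem and a measure of locality (Sec.~\ref{sec:form}), and states the complexity-theoretic tools we use (Sec.~\ref{sec:debate}).

\subsection{Problem Formulation}\label{sec:form}

\textbf{Decomposable task distributions.} A DTD with $n$ sub-tasks and \emph{width} $w$ has states $[w]=\{1,\dots,w\}$, finite sets $\mathcal A$ and $\mathcal O$ of actions and observations, and finitely many reward values in $[0,1]$. Sub-task $i$ has a hidden parameter $\theta_i\in\Theta_i$ with prior $f_i$, and a kernel $p_{i,\theta_i}(o,r,s'\mid s,a)$. The parameters are independent. A \emph{sub-episode} starts in state $1$ and plays sub-tasks $1,\dots,n$ in order, one step each. A \emph{meta-episode} consists of $K$ sub-episodes with the same parameters. Each step produces a \emph{record} $z=(s,a,o,r,s')$, which the agent sees.

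We write $J^\pi$ for the expected total reward of a history-dependent policy $\pi$, and $J^*=\max_\pi J^\pi\le Kn$ for the Bayes-optimal return. In the planning problem each $\Theta_i$ is finite, and the input $I$ lists the priors, kernels and rewards as rational numbers.

One step per sub-task is a notational convenience. For a longer sub-task, take an action to be a policy for one visit, take the observation to be the trajectory of that visit, and rescale the rewards. The width then counts only the states in which one sub-task hands over to the next. Conversely, $o$ can be made part of the state, so our hard instances are DTDs in the sense of \cite[Definition 1]{mamba}.

\textbf{The world model is local.} The likelihood of a history is a product over sub-tasks. The posterior is therefore a product too, and its $i$-th factor depends only on the records of sub-task $i$. These records suffice for exact prediction of the next step in that sub-task. To ask whether they suffice for control, we use the following notion.

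\begin{definition}[Modular policy]
A modular policy consists of $n$ modules on a line. Module $i$ chooses the actions in sub-task $i$ and observes only the visits to that sub-task. Adjacent modules exchange bits, in both directions, on a schedule fixed in advance. The \emph{bandwidth} is the largest number of bits that cross one link during a meta-episode. Modules have unlimited computation and shared randomness.
\end{definition}

For fixed $K$ and sub-tasks of constant size, bandwidth $O(n)$ suffices to implement any policy. For $K=1$ each parameter is met once, so the problem is an ordinary MDP with the prior-averaged kernels. Backward induction then gives a Bayes-optimal policy of bandwidth $0$.

\subsection{Debates and the Exponential Time Hypothesis}\label{sec:debate}

\textbf{Debates.} A \emph{debate} has $m$ bits $x_1,\dots,x_m$, which are set in order. Each position belongs either to chance, which tosses a fair coin, or to a prover, who sees the earlier bits. There are $R\le m$ tests, and test $j$ applies a predicate $\varphi_j$ to the $q$ bits in positions $y(j,1),\dots,y(j,q)$. Let $\rho(x)$ be the fraction of tests that $x$ fails. The debate is \emph{perfect} if some prover always achieves $\rho(x)=0$. It is \emph{$\rho_0$-bad} if $\E\rho(x)\ge\rho_0$ for every prover.

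Condon, Feigenbaum, Lund and Shor \cite{cfls} proved that \emph{there are constants $q$ and $\rho_0>0$ for which it is PSPACE-hard to distinguish perfect debates from $\rho_0$-bad debates.} This is their theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$, with one test for each random string of the verifier and dummy bits added so that $R\le m$.

\textbf{The Exponential Time Hypothesis} (ETH, \cite{eth}) implies that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

\section{Method}\label{sec:method}

This section treats two sub-episodes. We state the guarantee in Sec.~\ref{sec:guar} and describe the algorithm in Sec.~\ref{sec:boa}. Proofs are in Appendix~\ref{app:upper}.

\subsection{Bounds on Bayes-Suboptimality}\label{sec:guar}

\begin{theorem}\label{thm:two}
Let $K=2$, $n\ge2$ and $0<\varepsilon\le1/2$. For some $b=(\varepsilon^{-1}\log_2 n)^{O(w^3)}$, a deterministic algorithm running in time $2^{b}|I|^{O(1)}$ outputs a modular policy $\pi$ of bandwidth at most $b$ with
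\[
J^\pi\ \ge\ (1-\varepsilon)J^*-\varepsilon .
\]
\end{theorem}

The additive error is $\varepsilon$, although returns range up to $2n$. The numbers of actions, observations and parameter values do not enter $b$. For example, in a row of rooms joined by a bounded number of doors, the rooms may be arbitrarily complicated and the choice of door may be irreversible. Each room still needs only $\mathrm{polylog}(n)$ bits about all the others.

The theorem also gives an end-to-end guarantee in the setting of \cite{kde,mamba}, where the learner receives sampled tasks.

\begin{corollary}\label{cor}
Let $K=2$, let the priors $f_i$ be unknown and have arbitrary support, and let $Z$ be the number of possible records. Given the kernels of $N=O(n^4Z^4\varepsilon^{-2}\log(nZ/\delta))$ sampled tasks, apply Theorem~\ref{thm:two} to the product of the empirical sub-task priors. With probability at least $1-\delta$, the output satisfies $J^\pi\ge(1-\varepsilon)J^*-2\varepsilon$.
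\end{corollary}

\subsection{BOA: Bayes-Optimal Aggregation}\label{sec:boa}

\textbf{Replacing beliefs by menus:} Once the agent has crossed a stretch of sub-tasks, each plan for crossing it again induces a stochastic matrix from entry states to exit states. One extra state accounts for the reward. We call the set of these matrices the \emph{menu} of the stretch. It contains everything about the stretch that matters elsewhere.

\textbf{Rounding in relative terms:} Rounding entries to a uniform grid would need precision about $\varepsilon/n$, which leaves exponentially many possible menus. The key to Theorem~\ref{thm:two} is that \emph{relative} precision $\varepsilon/\mathrm{polylog}(n/\varepsilon)$ is enough. In a product of $n$ stochastic matrices of bounded size, relative errors grow only by a polylogarithmic factor (Lemma~\ref{lem:perturb}). A rounded menu is thus a subset of a grid of polylogarithmic size.

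\textbf{Merging dyadically:} BOA merges menus along a binary tree, so there are only $O(\log n)$ levels of rounding and $O(\log n)$ menus in memory. It plans the first sub-episode by dynamic programming over this memory. Between the sub-episodes, one backward sweep of messages tells each module how to act in the second.

\section{Lower Bounds}

We now show that a third sub-episode changes both conclusions, and that Theorem~\ref{thm:two} has the right form. Proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:three}
For every fixed $K\ge3$ there are constants $C,c>0$ such that the following hold for DTDs with $w,|\mathcal A|,|\mathcal O|,|\Theta_i|\le C$ and rewards in $\{0,1\}$.
\begin{enumerate}
\item[(a)] It is PSPACE-hard to distinguish $J^*\ge n/3$ from $J^*\le n^{1-c}$.
\item[(b)] For infinitely many $n$ there is such a DTD with $J^*\ge n/3$ in which every modular policy of bandwidth at most $n^c$ has $J^\pi\le n^{1-c}$.
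\end{enumerate}
\end{theorem}

The return of an agent can be estimated by simulation. So unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time agent always earns a constant fraction of $J^*$, even when it is given the exact world model. Part (b) needs no complexity assumption.

\begin{theorem}\label{thm:tight}
Let $K=2$. For an absolute constant $C$, consider distinguishing $J^*\ge n/3$ from $J^*\le n/100$ when $|\mathcal A|,|\mathcal O|,|\Theta_i|\le C$.
\begin{enumerate}
\item[(a)] Under ETH, for every integer $d\ge1$ there is a width $w=O(d)$ at which this cannot be done in time $2^{O((\log n)^d)}|I|^{O(1)}$.
\item[(b)] At width $w=O(\log n)$ the problem is PSPACE-hard.
\end{enumerate}
\end{theorem}

\paragraph{Why is the threshold at three?} An environment of constant width cannot remember the agent's choices, but it can test what the agent has learned. If each choice reveals a different hidden key, knowing a key later certifies the choice. To verify a debate, the environment must also check that the agent opened the right positions. At constant width we can compare two distant indices in $[m]$, with an advantage of order $1/m^2$. A third sub-episode lets us compare one random binary digit of the two indices instead. The index of that digit lies in $[\log m]$, so the advantage rises to order $1/\log^3 m$. A constant-width chain of polynomial length can amplify an inverse-polylogarithmic advantage to a constant. By Lemma~\ref{lem:perturb}, it cannot amplify an inverse-polynomial one.

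\paragraph{Limitations:} The lower bounds are worst-case, and do not assert that the benchmarks of \cite{mamba} are hard. They use task-dependent transitions, so the case $K\ge3$ in which only rewards vary remains open. The bounds of Theorem~\ref{thm:two} are too large for direct use, and the best exponent of $\log n$ is determined only between $\Omega(w)$ and $O(w^3)$.

\section{Related Work}

\textbf{Theory of meta-RL:} The closest works \cite{kde,mamba} bound the number of training tasks and take exact planning as given. Song and Xu \cite{song} split a known MDP along the time axis under a bounded-diameter condition, with no hidden task.

\textbf{Hardness of planning:} Planning is PSPACE-hard in POMDPs \cite{pt} and in mixtures of MDPs \cite{steimle}. With independent uncertainty, the closest result we know is the PSPACE-completeness of the Canadian traveler problem \cite{ctp}. That reduction also records choices in what the agent has observed. It uses a general graph and exponentially small gaps, whereas Theorem~\ref{thm:three} uses a chain of constant width and has a polynomial-factor gap.

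\textbf{Approximate planning:} Quasi-polynomial planners are known for observable POMDPs \cite{gmr}, decodable POMDPs \cite{djs} and separated latent MDPs \cite{cdgr}. Bayes-adaptive planning can also be done by covering the belief space \cite{as}. These methods work with an explicit list of hidden states or tasks, and a DTD has exponentially many. To our knowledge, no quasi-polynomial algorithm was known in the setting of Theorem~\ref{thm:two}.

\textbf{Techniques:} Lemmas~\ref{lem:var} and~\ref{lem:perturb} are versions, for arbitrary stochastic matrices and relative error, of the coin theorem of Brody and Verbin \cite{bv} and of first-level Fourier bounds for branching programs \cite{svw,chrt}. Our proof adapts their width reduction by collisions and Steinberger's interwoven restrictions \cite{stein}. Amplification by nested AND--OR formulas comes from work on approximate majority and the coin problem \cite{amano,bv}. Dyadic merging goes back to Bentley and Saxe \cite{bs}. Our comparison of indices is a quadratic scoring rule, a tool used for proof systems by Azar and Micali \cite{am}.

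\section{Conclusion}

Independence of sub-tasks always makes prediction local. At bounded width and with two sub-episodes, it also makes near-Bayes-optimal control almost local, and computable in quasi-polynomial time. From three sub-episodes on it guarantees neither. A general guarantee for such agents must then use some property of the domain beyond the independence and small size of its sub-tasks.

\appendix
\section{Planning with Two Sub-Episodes}\label{app:upper}

Section~\ref{app:prod} proves the perturbation bound. Section~\ref{app:boa} uses it to analyze BOA, and Section~\ref{app:cor} treats unknown priors.

\subsection{Products of Stochastic Matrices}\label{app:prod}

Fix $n\ge1$ and $0<\eta\le1/2$, and put $L=\lceil\log_2(n^2/\eta)\rceil$.

\begin{lemma}\label{lem:var}
Let $X_0,\dots,X_k$, with $k\le n$, be a finite and possibly time-inhomogeneous Markov chain. Suppose $X_0$ is deterministic and each of $X_1,\dots,X_{k-1}$ takes at most $w$ values. Let $Y\in[0,1]$ be a function of $X_k$, and let $M_t=\E[Y\mid X_t]$. Then
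\[
\sum_{t=1}^k\E|M_t-M_{t-1}|\le A_w(\E Y+\eta),\qquad A_w=(40L)^w .
\]
\end{lemma}

\begin{proof}
We use induction on $w$. The last term is at most $\E M_k+\E M_{k-1}=2\E Y$. For $w=1$ all other terms vanish. For $w\ge2$, set the last term aside, delete the last step and replace $Y$ by $M_{k-1}$, which has the same mean. We may now assume that all states lie in $[w]$.

\emph{Random maps.} Write $X_t=F_t(X_{t-1})$ with independent random maps $F_t:[w]\to[w]$. Among the laws of $F_t$ that give the right transition probabilities, choose one with the least mass on bijections. Its support contains at most one bijection. Indeed, if two bijections in the support differ at $s$, exchanging their values at $s$ gives two non-injective maps. Moving equal mass from the old pair to the new pair preserves the transition probabilities and contradicts minimality. Let $I_t$ indicate that $F_t$ is not injective, and let $c_t=\E I_t$.

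\emph{Freezing alternate blocks.} Cut time into consecutive blocks, closing a block as soon as its sum of $c_t$ reaches $L$. Every block has sum at most $2L$, and every block but the last has sum at least $L$. Call the blocks of one parity \emph{free} and the others \emph{frozen}. Let $\mathcal G$ be generated by the maps in frozen blocks, and put
\[
M'_t=\E[Y\mid\mathcal G,F_1,\dots,F_t],\qquad D_t=M'_t-M'_{t-1}.
\]
For free $t$, the map $F_t$ is independent of $(\mathcal G,F_1,\dots,F_{t-1})$. Hence $M_t-M_{t-1}=\E[D_t\mid F_1,\dots,F_t]$, and so $\E|M_t-M_{t-1}|\le\E|D_t|$.

\emph{One free block.} Let $(a,b]$ be a free block, let $\Delta=|M'_b-M'_a|\le1$, and let $t\in(a,b]$. Given $\mathcal G,F_1,\dots,F_{t-1}$, the increment $D_t$ has mean zero and is constant on $\{I_t=0\}$. Therefore
\[
\E|D_t|\le2\E[I_t|D_t|]\le2\E[I_t|M'_t-M'_a|]+2c_t\E|M'_{t-1}-M'_a|\le2\E[I_t\Delta]+2c_t\E\Delta,
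\]
where the last step is conditional Jensen. The sum $S=\sum_{a<t\le b}I_t$ satisfies
\[
\E(S-4L)_+\le\E\,2^{S-4L}\le e^{2L}2^{-4L}\le2^{-L}.
\]
Summing over the block gives
\begin{equation}\label{eq:block}
\sum_{a<t\le b}\E|D_t|\le2\E[S\Delta]+4L\,\E\Delta\le12L\,\E\Delta+2^{1-L}.
\end{equation}

\emph{All free blocks.} With probability at least $1-n2^{-L}$, every frozen block that precedes a free block contains a non-injective map. Condition on such a value of $\mathcal G$. The states at the starts of the free blocks, followed by the final state, form a Markov chain. Its first state is deterministic, and each intermediate state takes at most $w-1$ values. Since $M'$ is constant across frozen blocks, the absolute martingale increments of this chain are exactly the variables $\Delta$. By induction their sum has conditional mean at most $A_{w-1}(\E[Y\mid\mathcal G]+\eta)$. For the remaining values of $\mathcal G$ the sum is at most $n$. As $n^22^{-L}\le\eta$,
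\[
\sum_{\text{free blocks}}\E\Delta\le(A_{w-1}+1)(\E Y+\eta).
\]
Insert this in \eqref{eq:block}, add the two parities, and restore the last term. The total is at most $[24L(A_{w-1}+1)+4](\E Y+\eta)\le A_w(\E Y+\eta)$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $P_t,P'_t$, for $1\le t\le k\le n$, be $w\times w$ stochastic matrices with $(1+\delta)^{-1}P_t\le P'_t\le(1+\delta)P_t$ entrywise. If $p$ and $p'$ are corresponding entries of $P_1\cdots P_k$ and $P'_1\cdots P'_k$, then
\[
|\ln(p'+\eta)-\ln(p+\eta)|\le\delta A_w .
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$ let $P^u_t=(1-u)P_t+uP'_t$. Entrywise, $|P'_t-P_t|\le\delta\min(P_t,P'_t)\le\delta P^u_t$. Let $p(u)$ be the given entry $(s_0,s_1)$ of $P^u_1\cdots P^u_k$. Run this chain from $s_0$, let $\mu_t$ be its law at time $t$, and let $V_t(s)$ be the probability of ending in $s_1$ from state $s$ at time $t$. The rows of $P'_t-P_t$ sum to zero, so
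\[
\frac{dp}{du}=\sum_{t,s,s'}\mu_{t-1}(s)\,(P'_t-P_t)(s,s')\,\big(V_t(s')-V_{t-1}(s)\big).
\]
By Lemma~\ref{lem:var}, $|dp/du|\le\delta\sum_t\E|V_t(X_t)-V_{t-1}(X_{t-1})|\le\delta A_w(p(u)+\eta)$. Integrating over $u$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:boa}

We may assume that $1/\varepsilon$ is an integer. We make $n$ a power of two by appending sub-tasks without reward, which the last module simulates. Set
\[
W=w+1,\quad h=1+\log_2n,\quad \eta=\frac{\varepsilon}{4n},\quad \tau=\frac{\varepsilon\eta}{8hn},\quad \delta=\frac{\varepsilon}{8hA_W}.
\]

\paragraph{The second sub-episode.} Let $z=(z_1,\dots,z_n)$ be the records of the first sub-episode. The posterior is a product and each parameter is met only once more. So, given $z$, the second sub-episode is an MDP whose $i$-th kernel $\bar p_i$ is the posterior mean of $p_{i,\theta_i}$ given $z_i$. Some Bayes-optimal policy $\pi^*$ therefore plays the second sub-episode by rules $d=(d_1,\dots,d_n)$, $d_i:[w]\to\mathcal A$, chosen as a function of $z$. Let $U(z,d)$ be the conditional expected return of these rules.

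Add an absorbing state $\star$, and define a $W\times W$ stochastic matrix $P_i=P_i(z_i,d_i)$ by
\[
P_i(s,s')=\sum_{o,r}\bar p_i(o,r,s'\mid s,d_i(s))\,(1-\eta r)\qquad(s,s'\in[w]),
\]
with the rest of each row going to $\star$. The entry $p=(P_1\cdots P_n)(1,\star)$ equals $\E[1-\prod_i(1-\eta r_i)\mid z]$. With $x=\eta\sum_ir_i\le\varepsilon/4$, we have $x-x^2\le1-\prod_i(1-\eta r_i)\le x$. Hence
\begin{equation}\label{eq:sink}
(1-\varepsilon/4)\,U(z,d)\le p/\eta\le U(z,d).
\end{equation}

\paragraph{Rounding.} For a stochastic matrix $P$, define $\rd(P)$ in two steps. First replace each entry $x$ by $(1-\tau)x+\tau/W$. Then round each entry down to an integer power of $1+\delta$ and normalize the rows. The second step changes every entry by a factor between $(1+\delta)^{-1}$ and $1+\delta$. All values of $\rd$ lie in an explicit grid of size
\[
G\le\big(2+2\delta^{-1}\ln(W/\tau)\big)^{W^2}=(\varepsilon^{-1}\log_2 n)^{O(w^3)}.
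\]

Put $\widetilde P_{\{i\}}=\rd(P_i)$. For a dyadic interval $B\subseteq[n]$ with left and right halves $B',B''$, put $\widetilde P_B=\rd(\widetilde P_{B'}\widetilde P_{B''})$. Let $\widetilde U(z,d)=\widetilde P_{[n]}(1,\star)/\eta$.

We pass from $P_1\cdots P_n$ to $\widetilde P_{[n]}$ in $h$ stages, one per level of the tree. Each stage rounds all factors of a product of at most $n$ stochastic matrices. The first rounding step changes the $(1,\star)$ entry of the product by at most $n\tau$, so it changes $\ln(\text{entry}+\eta)$ by at most $n\tau/\eta=\varepsilon/(8h)$. By Lemma~\ref{lem:perturb}, the second step changes this logarithm by at most $\delta A_W=\varepsilon/(8h)$. Together with \eqref{eq:sink}, this gives, for all $z$ and $d$,
\begin{equation}\label{eq:sur}
e^{-\varepsilon/4}(1-\varepsilon/4)\,(1+U(z,d))\le1+\widetilde U(z,d)\le e^{\varepsilon/4}(1+U(z,d)).
\end{equation}

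\paragraph{The first sub-episode.} Given $z$, let the menu $\mathcal C_B$ be the set of values of $\widetilde P_B$ as $d$ varies. It is a subset of the grid, and so takes $G$ bits. The rules in the two halves of $B$ vary independently, so
\[
\mathcal C_B=\{\rd(PP'):P\in\mathcal C_{B'},\ P'\in\mathcal C_{B''}\}.
\]
Since $\rd$ acts row by row, $\mathcal C_{\{i\}}$ is a product of sets of rows, and is computed from $z_i$ in time polynomial in $|I|$ and $G$.

Let $\sigma_i$ list the menus of the maximal dyadic intervals in $[i]$. It takes at most $hG$ bits. It is computed from $(\sigma_{i-1},z_i)$ by appending $\mathcal C_{\{i\}}$ and merging intervals of equal length, as in a binary counter. In the first sub-episode, $\theta_i$ is independent of all earlier records. Hence the triples $(i,s,\sigma_{i-1})$ are the states of an MDP with the prior-averaged kernels. Give this MDP the actual rewards and the terminal reward
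\[
\max_{P\in\mathcal C_{[n]}}P(1,\star)/\eta=\max_d\widetilde U(z,d).
\]
BOA solves it by backward induction, in time $2^{O(hG)}|I|^{O(1)}$ with exact rational arithmetic. Its policy $\pi$ follows the solution in the first sub-episode and a maximizing $d$ in the second.

Let $\widetilde J$ be the expected return with $U$ replaced by $\widetilde U$. Then $\pi$ maximizes $\widetilde J$ over all ways of playing the first sub-episode and choosing $d$. Rewards are nonnegative, so \eqref{eq:sur} gives
\[
1+J^\pi\ge e^{-\varepsilon/4}(1+\widetilde J^{\pi})\ge e^{-\varepsilon/4}(1+\widetilde J^{\pi^*})\ge e^{-\varepsilon/2}(1-\varepsilon/4)(1+J^*)\ge(1-\varepsilon)(1+J^*).
\]
This is the claimed bound on $J^\pi$.

\paragraph{Bandwidth.} In the first sub-episode, module $i$ receives $\sigma_{i-1}$, acts, and sends $\sigma_i$. Module $n$ then selects a maximizing element of $\mathcal C_{[n]}$, and a backward sweep begins. Module $i$ holds one selected element of each menu in $\sigma_i$. It undoes its own merges, replacing each merged element by a pair that produces it. This yields an element of $\mathcal C_{\{i\}}$, for which it picks a rule $d_i$, and one element of each menu in $\sigma_{i-1}$, which it sends to module $i-1$. The resulting $d$ produces the element selected at the root. No further messages are needed, so the bandwidth is at most $2hG$. \qed

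\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Write $p_{i,\theta}(z)=p_{i,\theta}(o,r,s'\mid s,a)$ and $\nu_i(z,z')=\E_{\theta\sim f_i}[p_{i,\theta}(z)p_{i,\theta}(z')]$. With the policy and the other priors fixed, $J^\pi$ is linear in the $Z^2$ numbers $\nu_i(z,z')$. To find the coefficient of $\nu_i(z,z')$, force the two outcomes of sub-task $i$ to be those of $z$ and $z'$. The coefficient is the expected return on the event that the entry states and actions also match, so it lies in $[0,2n]$.

By Hoeffding's inequality, with probability at least $1-\delta$ all $nZ^2$ numbers $\nu_i(z,z')$ are within $\varepsilon/(4n^2Z^2)$ of their empirical values. Replacing the priors one at a time then changes every $J^\pi$ by at most $\varepsilon/2$ in total. The claim follows from Theorem~\ref{thm:two}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We work with environments that know the index of the current sub-episode, and show in Section~\ref{app:games} that they can be simulated by DTDs. Section~\ref{app:amp} amplifies small gaps. Sections~\ref{app:3} and~\ref{app:2} construct the gaps and prove the theorems.

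\subsection{From Games to Task Distributions}\label{app:games}

\begin{definition}[$K$-pass game]
A $K$-pass game $\Gamma$ is defined like a DTD, except that its kernels may depend on the index of the sub-episode and there are no rewards. We call its sub-tasks \emph{cells} and its sub-episodes \emph{passes}. The last pass ends in a state \emph{accept} or \emph{reject}. The value $\val(\Gamma)$ is the largest probability of acceptance, and $\val(\Gamma\mid h)$ is the largest conditional probability given a history $h$ of the first pass.
\end{definition}

\begin{lemma}\label{lem:wrap}
Fix $K\ge2$. A $K$-pass game with $T$ cells and width $w$ can be turned in polynomial time into a DTD with $n=2(KT+1)$ sub-tasks, width $O(w)$, rewards in $\{0,1\}$, and $O(1)$ more actions, observations and parameter values, as follows. Each sub-episode begins with the choice of a \emph{mode} $k\in[K]$, and then plays $\Gamma$ with the kernels of pass $k$. We have $J^*\ge\frac n2\val(\Gamma)$, and for every policy
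\[
J^\pi\le\frac{Kn}2\Big(\Pr[\text{the modes are $1,\dots,K$ in order and $\Gamma$ accepts}]+K(T+1)^K2^{-T}\Big).
\]
The probability on the right is at most $\val(\Gamma)$.
\end{lemma}

\begin{proof}
The first cell stores the mode in the state, and $\Gamma$ follows. Next come $K-1$ passwords, each made of $T$ cells with one hidden fair bit each. In mode $k\ge2$ the agent must guess password $k-1$ bit by bit. A wrong guess leads to a state in which nothing is shown or paid for the rest of the sub-episode. Otherwise, in mode $k<K$, password $k$ is shown. Other passwords are not read. The last $n/2$ cells each pay $1$ if the mode is $K$, the game accepted, and the guesses were right.

Playing the modes in order gives the lower bound on $J^*$. For the upper bound, suppose a password is guessed in full before it has been shown. The first guess at each of its bits is right with conditional probability $1/2$. At most $K-1$ of these $T$ first guesses can be wrong, since each error ends a sub-episode. This event therefore has probability at most $\sum_{i<K}\binom Ti2^{-T}\le(T+1)^K2^{-T}$.

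If it occurs for no password, then passing the guesses in mode $k\ge2$ requires an earlier sub-episode in mode $k-1$ that passed its own. A payment then forces the modes $1,\dots,K$ in order. While the modes are in order, the agent is playing $\Gamma$, and the passwords serve only as independent randomness.
\end{proof}

\subsection{Amplification}\label{app:amp}

Given $\Gamma$, form $\Gamma'$ by placing $r$ groups of $\ell$ independent copies in a row. In passes $1,\dots,K-1$, every copy is played from its initial state. In pass $K$, a rejection leads to a state that skips the rest of the group. A group whose copies all accept leads to a state that skips to the end and accepts. If no group does so, $\Gamma'$ rejects. This adds two states and multiplies the length by $O(\ell r)$. Index the copies by $c$, and let
\[
\Phi(v)=1-\prod_{\text{groups }g}\Big(1-\prod_{c\in g}v_c\Big).
\]

\begin{lemma}\label{lem:comp}
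We have $\val(\Gamma')=\Phi(\val(\Gamma),\dots,\val(\Gamma))$. If a first-pass history $h$ restricts to $h_c$ on copy $c$, then $\val(\Gamma'\mid h)\le\Phi\big((\val(\Gamma\mid h_c))_c\big)$.
\end{lemma}

\begin{proof}
Playing each copy optimally and independently attains the stated value. Conversely, fix any strategy for $\Gamma'$. At each time let $V_c$ be the optimal conditional acceptance probability of copy $c$, given its own history so far. Because the posterior is a product, the law of the next outcome in a copy depends only on the action and on that copy's history. So a step changes at most one $V_c$, and does not increase it in conditional expectation. Since $\Phi$ is multilinear and nondecreasing on the unit cube, $\Phi(V)$ is a nonnegative supermartingale. It equals $1$ when $\Gamma'$ accepts. Both upper bounds follow.
\end{proof}

\paragraph{An $\ell$-round.} Take $r=2^\ell$, and append a cell that keeps an acceptance with probability
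\[
\beta=\frac1{2\big(1-(1-2^{-\ell})^{r}\big)}\in[1/2,1]
\]
and otherwise rejects. The value $v$ becomes $g_\ell(v)=\beta(1-(1-v^\ell)^r)$. This function is increasing, and
\begin{equation}\label{eq:round}
g_\ell(\tfrac12)=\tfrac12,\qquad g_\ell(\tfrac12-\delta)\le\tfrac12-\min\{\ell\delta/6,\ 1/12\}.
\end{equation}
By monotonicity it suffices to check the inequality for $\delta\le1/(2\ell)$. In that range $(\frac12-\delta)^\ell\le2^{-\ell}e^{-2\ell\delta}\le(1-\ell\delta)/r$. On $[0,1/r]$ the derivative of $1-(1-u)^r$ is at least $r/e$. So $g_\ell$ drops by at least $\beta\ell\delta/e\ge\ell\delta/6$.

\paragraph{A final $\ell$-round.} Take $r=\ell2^\ell$. A value of at least $1/2$ becomes at least $1-e^{-\ell}$. A value of at most $5/12$ becomes at most $\ell(5/6)^\ell$, by a union bound.

In both constructions, the description of the new game has size polynomial in $2^\ell$ and linear in that of the old one, apart from the two added states.

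\subsection{Three Passes: Proof of Theorem~\ref{thm:three}}\label{app:3}

We use two simple devices. First, $R$ independent cells can hide a uniform index in $[R]$. Give cell $j$ a hidden \emph{marker} bit that is $1$ with probability $1/(R-j+1)$, and take the first marked cell. One bit of state locates that cell in any pass. Second, for independent coins $\xi,\xi'$ of bias $\alpha$ and $\zeta,\zeta'$ of bias $\alpha'$,
\begin{equation}\label{eq:score}
\E[(\xi-\zeta)(\xi'-\zeta')]=(\alpha-\alpha')^2 .
\end{equation}

\paragraph{The game $\Gamma_3$.} Take a debate with $m\ge2$ bits. Let $B=\lceil\log_2m\rceil$, and for $k\in[B]$ let $y[k]$ be the $k$-th binary digit of $y-1$. A \emph{block} is a head cell followed by $B$ pointer cells. The game consists of the following parts, in order.
\begin{itemize}
\item There are $R$ \emph{test blocks}, whose heads hide a uniform $j^*\in[R]$.
\item There are $m$ \emph{variable blocks}. The head of block $y$ hides independent fair bits: \emph{keys} $\kappa_{y,0},\kappa_{y,1}$ and \emph{tokens} $t_{y,1},\dots,t_{y,q}$.
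\item There are $B$ \emph{digit cells}, which hide a uniform $k^*\in[B]$, and then one \emph{verdict cell}.
\end{itemize}
To \emph{point} in a block, the agent selects one of its pointer cells $k\in[B]$ while passing through it. The state then stores two fresh coins of bias $k/B$. Whenever the agent must select exactly one cell or block, a default choice is forced at the last opportunity. Hidden bits affect a transition only as stated below.

\emph{Pass 1.} At the head of variable block $y$, the bit $x_y$ is chosen by the agent or by a fresh fair coin, as the debate prescribes. The agent is shown $x_y$ and $\kappa_{y,x_y}$.

\emph{Pass 2.} The markers of the test blocks are shown. For each $u\in[q]$ the agent then selects exactly one variable block $y_u$, and is shown $t_{y_u,u}$. After that, the markers of the digit cells are shown.

\emph{Pass 3.} The following happens from left to right.
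\begin{enumerate}
\item In test block $j^*$ the agent points at some $k_0$. The state stores the coins $\xi_0,\xi'_0$, the predicate $\varphi_{j^*}$, and the digits $y(j^*,u)[k_0]$ for $u\in[q]$.
\item For each $u\in[q]$ the agent \emph{opens} exactly one variable block $y'_u$. At its head it announces a bit $x'_u$, and guesses $\kappa_{y'_u,x'_u}$ and $t_{y'_u,u}$. It then points at some $k_u$ in that block. The state stores $x'_u$, whether the guesses were right, the digit $y'_u[k_u]$, and the coins $\xi_u,\xi'_u$.
\item At digit cell $k^*$ the state stores two fresh coins $\zeta,\zeta'$ of bias $k^*/B$.
\item Let $F=0$ if all guesses were right, $\varphi_{j^*}(x'_1,\dots,x'_q)$ holds, and $y'_u[k_u]=y(j^*,u)[k_0]$ for all $u\in[q]$. Otherwise let $F=1$. The verdict cell accepts with probability
\[
\frac12-\frac1{4(q+1)}\Big(\frac F{B^2}+\sum_{u=0}^q(\xi_u-\zeta)(\xi'_u-\zeta')\Big)\in[0,1].
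\]
\end{enumerate}

The state never stores an index, because the digits and biases are written into the kernels of the individual cells. So the numbers of states, actions, observations and parameter values depend only on $q$. The length is $O(mB)$.

\begin{lemma}\label{lem:three}
Let $h$ be a first-pass history that produced the bits $x$. Then
\[
\val(\Gamma_3\mid h)\le\frac12-\frac{\rho(x)}{8(q+1)B^3},
\]
with equality if $\rho(x)=0$.
\end{lemma}

\begin{proof}
Fix a strategy, and condition on $h$ throughout. For each $u\in\{0,\dots,q\}$, condition further on all hidden parameters and on the history up to the selection of $k_u$. The coins $\xi_u,\xi'_u$ are then fresh. The coins $\zeta,\zeta'$ are drawn later, with bias $k^*/B$ whatever the agent does. So \eqref{eq:score} applies, and
\[
\Pr[\text{accept}]=\frac12-\frac{\E\mathcal L}{4(q+1)B^2},\qquad \mathcal L=F+\sum_{u=0}^q(k_u-k^*)^2 .
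\]
The loss $\mathcal L$ is a nonnegative integer. If $\rho(x)=0$, the agent gets $\mathcal L=0$ by taking $y_u=y'_u=y(j^*,u)$, $x'_u=x_{y_u}$ and all pointers equal to $k^*$, and repeating the keys and tokens it was shown. It remains to prove $\Pr[\mathcal L\ge1]\ge\rho(x)/(2B)$ for every strategy.

Let $\mathcal E$ be the event that $x$ fails test $j^*$ and one of the following holds:
\begin{enumerate}
\item[(i)] $y_u=y(j^*,u)$ for all $u$;
\item[(ii)] $y_u[k^*]\ne y(j^*,u)[k^*]$ for some $u$.
\end{enumerate}
The index $j^*$ is independent of $h$. The index $k^*$ is independent of $(h,j^*,y_1,\dots,y_q)$, since it is first read after the $y_u$ are chosen. Two distinct positions differ in some digit. Hence $\Pr[\mathcal E]\ge\rho(x)/B$. The event $\mathcal E$ is determined by the first two passes.

Call opening $u$ a \emph{lie} if $y'_u\ne y_u$ or $x'_u\ne x_{y_u}$. On $\mathcal E$, loss zero requires a lie. Indeed, it requires all pointers to equal $k^*$, and without a lie the predicate then fails in case (i) and a digit comparison fails in case (ii).

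Consider the first lie, breaking ties by the least $u$. If $y'_u\ne y_u$, the agent must guess the token $t_{y'_u,u}$. Otherwise it must guess the key $\kappa_{y_u,1-x_{y_u}}$. In either case this is a fair bit that has affected no earlier transition, so the guess is wrong with conditional probability $1/2$. Thus $\Pr[\mathcal L=0\mid\mathcal E]\le1/2$, as required.
\end{proof}

\paragraph{The construction.} Fix constants $q$ and $\rho_0>0$, and put $\delta_0=\rho_0/(8(q+1)B^3)$. If $K>3$, insert $K-3$ passes after the first in which nothing happens. Let $\ell=\lambda B$, where the integer constant $\lambda\ge12$ is large enough that $(\ell/6)^3\delta_0\ge1/12$. Apply three $\ell$-rounds and a final $\ell$-round to $\Gamma_3$. By \eqref{eq:round}, for large $m$ they send the value $1/2$ to at least $1-e^{-\ell}\ge2/3$, and any value at most $1/2-\delta_0$ to at most $\ell(5/6)^\ell\le1/m$.

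The width is still constant. Since $2^\ell=m^{O(1)}$, the length $T$ satisfies $m\le T\le m^{O(1)}$. Now apply Lemma~\ref{lem:wrap}. For large $m$ its error term is at most $1/m$. Choose the constant $c>0$ so that $n^c\le m/(32K)$ for large $m$.

\paragraph{Proof of (a).} Use the constants $q,\rho_0$ of Sec.~\ref{sec:debate}. The keys shown in pass 1 are independent of the coins of the debate, so a strategy for pass 1 is a randomized prover. By Lemma~\ref{lem:three}, a perfect debate gives $\val(\Gamma_3)=1/2$, and hence $J^*\ge n/3$. A $\rho_0$-bad debate gives $\val(\Gamma_3)\le1/2-\delta_0$, and hence $J^*\le Kn/m\le n^{1-c}$. The reduction takes polynomial time.

\paragraph{Proof of (b).} Let $m$ be even. Consider the debate in which chance sets the first $m/2$ bits, the prover sets the rest, and test $j\in[m/2]$ checks $x_j=x_{m/2+j}$. Apply the construction with $q=2$ and $\rho_0=1/4$. The debate is perfect, so $J^*\ge n/3$.

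Let $\pi$ be modular with bandwidth at most $m/32$. Fix one copy of $\Gamma_3$, and the link just after its variable block $m/2$. Realize all transitions by independent noise variables. Condition on the shared randomness, the hidden parameters, and all noise except the $m/2$ chance bits of this copy in the first sub-episode. This determines the first mode; suppose it is $1$.

In the first sub-episode, the modules to the right of the link are affected by those chance bits only through the state handed across the link and the messages sent over it. So the second half of $x$ lies in a list of at most $w2^{m/32}$ strings that does not depend on the first half. By Hoeffding's inequality, a fixed string agrees with the first half in more than three quarters of the positions with probability at most $e^{-m/16}$. There are at most $n$ copies. Hence
\[
\Pr[\text{the first mode is $1$ and some copy has }\rho(x)<1/4]\le nw\,2^{m/32}e^{-m/16}\le1/m
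\]
for large $m$.

If the first mode is $1$ and this event does not occur, Lemma~\ref{lem:three} bounds the conditional value of every copy by $1/2-\delta_0$. Applying the conditional part of Lemma~\ref{lem:comp} to each of the four rounds bounds the conditional value of the whole game by $1/m$. Lemma~\ref{lem:wrap} now gives $J^\pi\le3Kn/(2m)\le n^{1-c}$. Taking the larger $C$ and the smaller $c$ of the two parts completes the proof. \qed

\subsection{Two Passes: Proof of Theorem~\ref{thm:tight}}\label{app:2}

\paragraph{The game $\Gamma_2$.} Given a debate, the game has $m$ variable cells with two keys each, then $R$ cells hiding a uniform $j^*\in[R]$, and then a verdict cell. In pass 1 the variable cells act as in $\Gamma_3$, and then the markers are shown.

In pass 2, for each $u\in[q]$ the agent opens exactly one variable cell $y'_u$, announces $x'_u$ and guesses $\kappa_{y'_u,x'_u}$. The state stores $x'_u$, whether the guess was right, and fresh coins $\xi_u,\xi'_u$ of bias $y'_u/m$. At cell $j^*$ the state stores $\varphi_{j^*}$ and, for each $u$, fresh coins $\zeta_u,\zeta'_u$ of bias $y(j^*,u)/m$. Let $F=0$ if all guesses were right and $\varphi_{j^*}(x'_1,\dots,x'_q)$ holds, and let $F=1$ otherwise. The verdict cell accepts with probability
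\[
\frac12-\frac1{4q}\Big(\frac F{m^2}+\sum_{u=1}^q(\xi_u-\zeta_u)(\xi'_u-\zeta'_u)\Big)\in[0,1].
\]

As in Lemma~\ref{lem:three}, equation \eqref{eq:score} gives
\[
\Pr[\text{accept}]=\frac12-\frac{\E\mathcal L}{4qm^2},\qquad \mathcal L=F+\sum_{u=1}^q\big(y'_u-y(j^*,u)\big)^2 .
\]
For a perfect debate the agent can get $\mathcal L=0$, so $\val(\Gamma_2)=1/2$. In general $j^*$ is independent of $x$. If $x$ fails test $j^*$, loss zero requires an opening with $x'_u\ne x_{y'_u}$. The first such opening guesses an unread key, and is wrong with conditional probability $1/2$. So a $\rho_0$-bad debate gives
\begin{equation}\label{eq:two}
\val(\Gamma_2)\le\frac12-\frac{\rho_0}{8qm^2}.
\end{equation}

In both parts below, we first raise this gap to $1/12$ by $\ell$-rounds. We then apply a final $\ell_0$-round, where the constant $\ell_0$ satisfies $e^{-\ell_0}\le1/3$ and $\ell_0(5/6)^{\ell_0}\le1/200$. For large $m$, Lemma~\ref{lem:wrap} then gives $J^*\ge n/3$ in the perfect case and $J^*\le n/100$ in the bad case. The width is at most a constant times the number of rounds.

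\paragraph{Proof of (a).} A 3SAT formula on $v$ variables is a debate in which the prover owns every bit and the tests are the clauses. After removing repeated clauses and adding dummy bits, $R\le m=O(v^3)$. The debate is perfect if the formula is satisfiable, and $(1/m)$-bad otherwise. The gap in \eqref{eq:two} is $1/(24m^3)$.

Take $\ell=\lceil m^{1/(6d)}\rceil$ and apply $19d$ rounds. For large $m$ we have $(\ell/6)^{19d}\ge2m^3$, so by \eqref{eq:round} the gap reaches $1/12$. The width is $O(d)$. The length $n$, the size $|I|$ and the time of the reduction are all $2^{O_d(\ell)}$. Hence $(\log n)^d=O_d(m^{1/6})=O_d(\sqrt v)$. An algorithm with the stated running time would solve 3SAT in time $2^{O_d(\sqrt v)}$, contradicting ETH.

\paragraph{Proof of (b).} Use the debates of Sec.~\ref{sec:debate}, for which the gap in \eqref{eq:two} is $\Omega(1/m^2)$. By \eqref{eq:round}, a $12$-round doubles the gap until it reaches $1/12$, and it multiplies the length by a constant. So $O(\log m)$ rounds suffice. The resulting DTD has polynomial size and width $O(\log m)=O(\log n)$. \qed

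\end{document}
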